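# How far into the tail is decompounding possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $n$ nonzero Poisson sums with known intensity is observed. The summands are positive, and their density $f$ is bounded, has smoothness $\beta\ge1$, and has a tail of order $x^pe^{-x^\alpha}$, with $p>-1$ if $\alpha=1$. We find the local minimax relative error in estimating $f(x)$, up to constants and uniformly in $n$ and in all large $x$. It is governed by the expected number of summands above $x$, multiplied by the probability that a sum equal to $x$ has only one term. For $\alpha\le1$ the density and the tail probability can be estimated at tail level $n^{-\tau}$ if and only if $\tau<1$. For every $\alpha>1$ this is possible if and only if $\tau\le1/2$.

*Keywords:* decompounding; kernel estimation; large claims; minimax lower bound; saddlepoint approximation

## 1. Introduction

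Consider the random sum
$$X=\sum_{j=1}^{N}Y_j,$$
where $N$ is Poisson with known parameter $\lambda>0$ and the $Y_j$ are positive, i.i.d. and independent of $N$. Their density $f$ is unknown, and we write $\bar F(x)=\int_x^\infty f$. The data are $n$ independent nonzero realizations $Z_1,\dots,Z_n$ of $X$. With $a=e^\lambda-1$, their density $g$ is given by
$$q:=ag=\sum_{j\ge1}\frac{\lambda^j}{j!}f^{*j}.\tag{1.1}$$
In insurance the $Y_j$ are claims, of which only totals per period are recorded. Large claims are the ones that matter most, so we ask up to which $x$ the quantities $f(x)$ and $\bar F(x)$ can be recovered with small *relative* error.

Buchmann and Grübel [1] estimated the distribution function of the claims by inverting (1.1). Van Es, Gugushvili and Spreij [8] introduced a kernel type estimator of $f$. For fixed $x$, kernel $w$ and bandwidth $h$, they found its asymptotic variance to be
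$$\frac1{nh}\,\frac{a^2}{\lambda^2}\,g(x)\int w^2.\tag{1.2}$$
They also obtained the lower bound $n^{-2/5}$ at a fixed point, for twice differentiable $f$ and $\lambda<\log2$. Later work includes adaptive estimation in global norms [3, 4, 5], information bounds [10], and Coca's central limit theorem in the uniform norm [2]. These results concern absolute errors. An error of order $n^{-1/2}$ for $\bar F$ gives relative consistency where $\bar F(x)\gg n^{-1/2}$, whereas direct observation of the claims reaches $\bar F(x)\gg n^{-1}$. Rates at points of low density are known for direct observations, see Patschkowski and Rohde [9]. We know of no counterpart for decompounding.

Our starting point is that (1.2) contains $g(x)$ where an ordinary kernel estimator has $f(x)$. At a fixed point this changes only a constant. In the tail, $g(x)/f(x)$ can be enormous. If $f$ varies on the scale $1/r(x)$, then (1.2) suggests the effective sample size
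$$m=m_n(f,x)=\frac{nf(x)^2}{r(x)g(x)}.\tag{1.3}$$
For the tails described in the abstract, we prove that $m$ determines the local minimax risk for every $\lambda$.

The obstacle is that (1.2) does not extend to light tails. For $\alpha>1$ an ordinary kernel picks up noise from low frequencies, and this can exceed (1.2) by more than any power of $x$. The same frequencies obstruct the usual two-point lower bound. We remove them by one device in both arguments. For the upper bound, we subtract from the kernel a polynomial placed just to the right of $x$, where $f$ is already negligible. For the lower bound, we place its mirror image to the left of $x$, where $f$ is large enough to absorb it.

Section 2 defines the estimator and states the results. Section 3 works out two examples, and Section 4 contains the proofs.

## 2. Asymptotic properties in the tail

Fix $\alpha>0$, $\beta\ge1$ and $p\in\mathbb R$, with $p>-1$ if $\alpha=1$. Put
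$$f_0(y)=(1+y)^pe^{-y^\alpha},\qquad r=r(x)=x^{\alpha-1},$$
and let $l$ be the largest integer strictly below $\beta$.

**Condition F.** The probability density $f$ on $(0,\infty)$ satisfies:

1. $f\le Lf_0$ on $(0,\infty)$, and $f\ge f_0/L$ on $[1,\infty)$.
2. The total variation of $f$ on $(0,1]$ is at most $L$.
3. For each $x\ge1$, the function $t\mapsto f(x+t/r(x))/f_0(x)$ on $[0,1]$ has derivatives of orders $0,\dots,l$ bounded by $L$. Its $l$-th derivative is Hölder with exponent $\beta-l$ and constant $L$.

We denote this class by $\mathcal F(L)$. Up to a change of scale, the condition covers the gamma and Weibull densities with shape at least one, the half-normal density, and all densities proportional to $e^{-y^\alpha}$.

Constants $c,C,x_0$, and those implicit in $\asymp$, depend only on $\lambda,\alpha,p,\beta,L$ and on fixed auxiliary choices such as the kernel. Terms $o(1)$ refer to $x\to\infty$ and are uniform over the class. Since $\bar F(x)\asymp f(x)/r(x)$ and $P(N=1\mid X=x)=\lambda f(x)/q(x)$, we have
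$$m\asymp n\bar F(x)\,P(N=1\mid X=x).\tag{2.1}$$

**Condition W.** The kernel $w$ is bounded and supported on $[0,1]$, with $\int w=1$ and $\int u^jw(u)\,du=0$ for $1\le j\le l$.

**Condition H.** The bandwidth is $h=\eta/r(x)$ with $1/n\le\eta\le1$, and $x_0\le x\le(2\log n)^{1/\alpha}$.

We next define the correction $v$. For $\alpha>1$ let
$$\kappa=2^{-\alpha/(\alpha-1)}.$$
Then $\kappa<1/2$. Also $\kappa<(\alpha-1)/2$, because $2^u>u$ for $u=1/(\alpha-1)$. Fix $\gamma$ with $\kappa<\gamma<\frac12\min(1,\alpha-1)$, and set
$$D=\lceil x^\gamma\rceil,\qquad \ell=\frac{(\beta+1)\log(1/\eta)}{r}.$$
If $\ell\le1$, let $v$ vanish outside $[\ell,\ell+1]$. On that interval let it be the polynomial of degree less than $D$ determined by
$$\int v(u)Q(u)\,du=Q(0)\quad\text{for all polynomials $Q$ of degree less than }D.\tag{2.2}$$
If $\ell>1$, or if $\alpha\le1$, let $v=0$.

With $w_h=h^{-1}w(\cdot/h)$, define
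$$k(y)=w_h(y-x)-(w_h*v)(y-x).$$
When $v\ne0$, this kernel integrates to zero. For $J=\lfloor\sqrt n\rfloor$, our estimator is
$$\hat f_{nh}(x)=\frac1\lambda\sum_{i=1}^{J}\frac{(-1)^{i-1}a^i}{i}\binom ni^{-1}\sum_{j_1<\dots<j_i}k(Z_{j_1}+\dots+Z_{j_i}).\tag{2.3}$$
The series is that of [1], and truncations of it were used for density estimation by Duval [4]. The new ingredient is $v$.

**Proposition 2.1.** *Under Conditions F, W and H,*
$$|\mathrm E[\hat f_{nh}(x)]-f(x)|\le C\eta^\beta f(x).$$

**Proposition 2.2.** *Under Conditions F, W and H,*
$$\mathrm{Var}[\hat f_{nh}(x)]\le C\frac{g(x)}{nh}.$$

Thus the order of (1.2) holds throughout the tail, while the bias is proportional to $f(x)$. The variance bound is false without the correction.

**Proposition 2.3.** *Assume Conditions F, W and H, with $\alpha>1$ and $\eta\ge x^{-A}$ for a fixed $A>0$. If $v$ is replaced by zero in (2.3), then*
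$$\mathrm{Var}[\hat f_{nh}(x)]\ge\frac{g(x)}{nh}\exp\big(x^{\kappa-o(1)}\big).$$

We turn to arbitrary estimators. The value of $g(x)$ can vary greatly over the class, so we localize by fixing its order of magnitude. Write $\tilde g$ for the density that (1.1) associates with $\tilde f$, and put
$$\mathcal U(f,x)=\{\tilde f\in\mathcal F(2L):\ \tfrac12g(x)\le\tilde g(x)\le2g(x)\},$$
$$\mathcal R_n(f,x)=\inf_T\sup_{\tilde f\in\mathcal U(f,x)}\mathrm E_{\tilde f}\Big[1\wedge\Big(\frac{T}{\tilde f(x)}-1\Big)^2\Big].$$
The infimum is over all estimators based on $Z_1,\dots,Z_n$.

**Theorem 2.1.** *Let $\lambda>0$. For all $f\in\mathcal F(L)$, $n\ge1$ and $x\ge x_0$,*
$$\mathcal R_n(f,x)\asymp\big(1\vee m_n(f,x)\big)^{-2\beta/(2\beta+1)}.$$
*The upper bound is attained by (2.3) with sample splitting and a data-driven bandwidth. This estimator uses $\lambda,\alpha,p,\beta$, but neither $f$ nor $g(x)$.*

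The same threshold applies to tail probabilities.

**Theorem 2.2.** *Let $f\in\mathcal F(L)$ and $x_n\to\infty$. There are estimators of $\int_{x_n}^\infty\tilde f$ whose relative error tends to zero in probability, uniformly over $\tilde f\in\mathcal U(f,x_n)$, if and only if $m_n(f,x_n)\to\infty$.*

**Corollary 2.1.** *Let $f\in\mathcal F(L)$ and $\bar F(x_n)=n^{-\tau}$ with $\tau>0$.*

1. *If $\alpha\le1$, then $\mathcal R_n(f,x_n)\to0$ if and only if $\tau<1$. In that case*
$$\mathcal R_n(f,x_n)=n^{-(1-\tau)2\beta/(2\beta+1)+o(1)}.$$
2. *If $\alpha>1$, then $\mathcal R_n(f,x_n)\to0$ if and only if $\tau\le1/2$. In that case*
$$\mathcal R_n(f,x_n)=n^{-(1-2\tau)2\beta/(2\beta+1)+o(1)}.$$

**Remark 2.1.** The critical exponent jumps from $1$ to $1/2$ as soon as $\alpha$ exceeds one, however small $\lambda$ is. For $\alpha>1$ and $1/2<\tau<1$, about $n^{1-\tau}$ of the observations are single claims larger than $x_n$. Yet their frequency cannot be estimated consistently in the relative sense, because they are masked by sums of smaller claims.

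## 3. Two examples

Both examples use the approximation (4.5) for $g$, proved below.

**Example 1.** Let $f(y)=e^{-y}$. Then $g(x)\asymp x^{-3/4}e^{-x+2\sqrt{\lambda x}}$, so
$$m\asymp nx^{3/4}e^{-x-2\sqrt{\lambda x}}.$$
Relative consistency at $x_n\to\infty$ is therefore possible exactly when
$$\bar F(x_n)\gg\frac{e^{2\sqrt{\lambda\log n}}}{n(\log n)^{3/4}}.$$
The loss against direct observation exceeds every power of $\log n$, but is smaller than every power of $n$.

**Example 2.** Let $f(y)=2\pi^{-1/2}e^{-y^2}$. Then
$$\log m=\log n-2x^2+(2+o(1))\,x\sqrt{\log x}.$$
The boundary of the estimable range is
$$x=\sqrt{\tfrac12\log n}+(1+o(1))\sqrt{\tfrac18\log\log n},$$
although the largest claims in the sample have size about $\sqrt{\log n}$. The factor in Proposition 2.3 is here $\exp(x^{1/4-o(1)})$.

## 4. Proofs

We enlarge $x_0$ whenever needed. Under Condition H this also makes $n$ large.

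Write $\delta$ for the unit mass at zero and $\exp^*$ for the convolution exponential. Thus $\delta+q=\exp^*(\lambda f)$. Put $R_j=\exp^*(-j\lambda f)$. A bounded function $u$ on $(0,\infty)$ satisfies
$$\int_0^y|u^{*i}|\le\frac{(\|u\|_\infty y)^i}{i!}.$$
Power series with positive radius of convergence may therefore be composed on bounded intervals. On such intervals,
$$\lambda f=\sum_{i\ge1}\frac{(-1)^{i-1}}iq^{*i},\qquad R_j=\sum_{i\ge0}\binom{i+j-1}{j-1}(-1)^iq^{*i}.\tag{4.1}$$

The first lemma is a density form of a familiar property of subexponential laws, cf. [6].

**Lemma 4.1.** *If $\alpha<1$, then $\exp^*(tf)-\delta\le e^{Ct}f_0$ for $t>0$. In particular $g\asymp f_0$ on $[1,\infty)$.*

**Proof.** For $u\le y/2$ we have $y^\alpha-(y-u)^\alpha\le\alpha u^\alpha$. Hence
$$f_0*f_0(y)\le Cf_0(y)\int_0^\infty f_0(u)e^{\alpha u^\alpha}du\le Cf_0(y).$$
So $f^{*i}\le C^if_0$, and we sum the exponential series. The lower bound on $g$ follows from $q\ge\lambda f$. ∎

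For $\alpha\ge1$ we use $M(s)=\int e^{sy}f(y)\,dy$ and the following consequences of Condition F.1.

* If $\alpha=1$, put $y_s=1/(1-s)$. Then $M^{(i)}(s)\asymp y_s^{p+1+i}$ for $0\le s<1$ and $i\le3$.
* If $\alpha>1$, put $y_s=(s/\alpha)^{1/(\alpha-1)}$, the maximizer of $sy-y^\alpha$. Laplace's method gives $\log M(s)\sim(\alpha-1)y_s^\alpha$ as $s\to\infty$. It also shows that the law $e^{sy}f(y)\,dy/M(s)$, rescaled by $y_s$, converges to the unit mass at one, together with all its moments.

Condition F.3 gives $|f'|\le Lrf_0$ almost everywhere on $[1,\infty)$. With F.2 and the facts above, this bounds the total variation of $e^{sy}f(y)$ on $\mathbb R$ by $CsM(s)$, for $s\ge1/4$ in the domain of $M$. The same bound holds for its supremum. Integration by parts and (1.1), respectively, now give
$$|M(s+it)|\le\frac{CsM(s)}{|t|},\qquad q(y)\le Cs\,e^{\lambda M(s)-sy}.\tag{4.2}$$

Define $\theta=\theta(x)$ by $\lambda M'(\theta)=x$, and set
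$$\Lambda=\lambda M(\theta)\asymp x/y_\theta,\qquad\sigma^2=\lambda M''(\theta)\asymp xy_\theta.$$
If $\alpha=1$, then $y_\theta\asymp x^{1/(p+2)}$ and $\theta\uparrow1$. If $\alpha>1$, then
$$(\alpha-1)y_\theta^\alpha\sim\log x,\qquad\theta\sim\alpha\Big(\frac{\log x}{\alpha-1}\Big)^{1-1/\alpha}.\tag{4.3}$$
In both cases $1/2\le\theta\le Cr$, $x^c\le\Lambda=o(x)$, $\sqrt x\le\sigma\le Cx$ and $y_\theta=o(\sigma)$.

For $\alpha>1$ and fixed $\rho>0$, we also have $\log M(\rho\theta)\sim\rho^{\alpha/(\alpha-1)}\log x$. Fix $\gamma_1\in(\kappa,\gamma)$, and then $\rho\in(1/2,1)$ with $\rho^{\alpha/(\alpha-1)}<\gamma_1$. Then
$$M(\theta/2)=x^{\kappa+o(1)},\qquad\theta M(\rho\theta)\le x^{\gamma_1}.\tag{4.4}$$
For $\alpha=1$ the second inequality holds with $\rho=3/4$ and $\gamma_1=1/4$. In both cases $\gamma_1<1/2$.

The next lemma is Esscher's saddlepoint approximation. For related results see [7]. We include a proof because we need uniformity over $\mathcal F(L)$.

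**Lemma 4.2.** *Let $\alpha\ge1$ and $x\ge x_0$. Then*
$$q(x)\asymp\sigma^{-1}e^{\Lambda-\theta x},\tag{4.5}$$
$$q(y)\le Cq(x)e^{-\theta(y-x)}\quad\text{for all }y>0,\tag{4.6}$$
$$q(y)\ge cq(x)e^{-\theta(y-x)}\quad\text{for }|y-x|\le\sqrt x.\tag{4.7}$$

**Proof.** It suffices to show that, uniformly in $y$,
$$\sigma e^{\theta y-\Lambda}q(y)=(2\pi)^{-1/2}e^{-(y-x)^2/(2\sigma^2)}+o(1).\tag{4.8}$$
Let $\nu(y)=\lambda e^{\theta y}f(y)$ and $\hat\nu(t)=\lambda M(\theta+it)$. The function $e^{\theta y-\Lambda}q(y)$ is the sum of two terms. The first is $e^{-\Lambda}\nu(y)\le C\theta\Lambda e^{-\Lambda}=o(1/\sigma)$. The second is continuous and has Fourier transform $e^{-\Lambda}(e^{\hat\nu}-1-\hat\nu)$. We split its inversion integral into three ranges.

For $|t|\ge C_1\theta$ with $C_1$ large, (4.2) gives $|\hat\nu(t)|\le C_1\theta\Lambda/(2|t|)\le\Lambda/2$. The integrand is at most $|\hat\nu|^2e^{-\Lambda/2}$, so this range contributes $o(1/\sigma)$. On the complementary range, the term $e^{-\Lambda}(1+\hat\nu)$ also contributes $o(1/\sigma)$. It remains to treat $e^{\hat\nu-\Lambda}$ there.

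For $|t|\le c_1/y_\theta$ with $c_1$ small,
$$|\hat\nu(t)-\Lambda-itx+\sigma^2t^2/2|\le Cy_\theta\sigma^2|t|^3\le\sigma^2t^2/4.$$
Since $y_\theta=o(\sigma)$, rescaling by $\sigma$ and dominated convergence give the Gaussian term in (4.8).

For $c_1/y_\theta\le|t|\le C_1\theta$, we use that every interval $I$ satisfies
$$\int_I(1-\cos ty)\,dy\ge c|I|\min(1,t^2|I|^2).$$
If $\alpha=1$, take $I=[y_\theta,2y_\theta]$, on which $\nu\ge cy_\theta^p$. If $\alpha>1$, take $I=[y_\theta,y_\theta+1/\theta]$, on which $\nu\ge x^{1-o(1)}$. In either case $\Lambda-\operatorname{Re}\hat\nu(t)\ge x^c$, so this range contributes $o(1/\sigma)$. ∎

We now collect the properties of the correction. Let $V(s)=\int v(u)e^{-su}du$.

**Lemma 4.3.** *Let $\alpha\ge1$, $x\ge x_0$, $0<\eta\le1$ and $h=\eta/r$. Uniformly in $\eta$,*
$$h\|v\|_2^2=o(1),\qquad\int|v(u)|e^{-ru}du\le C\eta^\beta.\tag{4.9}$$
*Let $\omega$ be a fixed bounded function supported on $[-1,1]$, and put $\Omega(s)=\int\omega(u)e^{-su}du$. Then, with $s=\theta/2+it$,*
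$$\int_{\mathbb R}|\Omega(hs)|^2\,|1-V(s)|^2\,e^{2\lambda|M(s)|}\,dt\le\frac Ch.\tag{4.10}$$

**Proof.** Since $h\theta\le C$, we have $|\Omega(hs)|\le C$, and Parseval's identity gives $\int|\Omega(hs)|^2dt\le C/h$. For $\alpha=1$ this proves the lemma, because $v=0$ and $|M(s)|\le M(1/2)\le C$.

Let $\alpha>1$, and suppose first that $\ell\le1$. Expanding $v$ in Legendre polynomials on $[\ell,\ell+1]$, we obtain from (2.2)
$$\|v\|_2^2=\sum_{j<D}(2j+1)P_j(1+2\ell)^2\le D^2e^{4D\sqrt\ell}.$$
Here we used $P_j(\cosh u)\le e^{ju}$, and that $\cosh u=1+2\ell$ implies $u\le2\sqrt\ell$. Moreover
$$4D\sqrt\ell\le\log(1/\eta)+4(\beta+1)D^2/r,$$
and $D^2/r\to0$ because $2\gamma<\alpha-1$. Thus $\|v\|_2^2\le CD^2/\eta$, which is the first part of (4.9). By Cauchy–Schwarz,
$$\int|v(u)|e^{-ru}du\le\|v\|_2\frac{e^{-r\ell}}{\sqrt{2r}}\le C\eta^{\beta+1/2},$$
which gives the second part. If $\ell>1$, then (4.9) is trivial.

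Put $b=x^{\gamma_1}$. For $|t|\ge b$, (4.2) and (4.4) give $|M(s)|\le C$. By Parseval's identity, this range contributes at most $C/h+C\|v\|_2^2\le C/h$ to (4.10).

For $|t|\le b$ we have $|s|\le2b$ and $|M(s)|\le b$. If $\ell\le1$, apply (2.2) to the Taylor polynomial of $u\mapsto e^{-su}$. As $\operatorname{Re}s\ge0$, $v$ is supported in $[0,2]$ and $b=o(D)$, we get
$$|1-V(s)|\le\|v\|_2\frac{(4b)^D}{D!}\le\|v\|_2e^{-D}.$$
The contribution is then at most $Cb\|v\|_2^2e^{2\lambda b-2D}\le C/h$.

If $\ell>1$, then $V=0$ and $1/\eta>e^{r/(\beta+1)}$. Since $b=o(r)$, the contribution is at most $Cbe^{2\lambda b}\le C/\eta\le C/h$. ∎

**Proof of Proposition 2.1.** The kernel $k$ is supported in $[0,3x]$, and $\|k\|_\infty\le n^C$. Since $g$ is bounded,
$$P(Z_1+\dots+Z_i\le3x)\le(Cx)^i/i!.\tag{4.11}$$
By (4.1) and Condition H, the expectation of (2.3) differs from $\int kf$ by at most $n^C2^{-J}$. This is negligible, because $\eta\ge1/n$ and $f(x)\ge cn^{-3}$.

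Taylor's formula, with Conditions F.3 and W, gives
$$\Big|\int w_h(y-x)f(y)\,dy-f(x)\Big|\le C\eta^\beta f_0(x).$$
If $v\neq0$, then $\alpha>1$ and $f(x+u)\le Cf_0(x)e^{-ru}$ for $0\le u\le3$. So (4.9) bounds the contribution of $w_h*v$ by $C\eta^\beta f_0(x)$. Finally, $f_0(x)\le Lf(x)$. ∎

**Proof of Proposition 2.2.** For $1\le j\le J$ let
$$\chi_j=\frac1\lambda\sum_{i=j}^J\frac{(-1)^{i-1}a^i}{i}\binom ij\,\mathrm E[k(Z_1+\dots+Z_i)\mid Z_1,\dots,Z_j].$$
In the Hoeffding decomposition of (2.3), the component of order $j$ is the $U$-statistic whose kernel is the completely degenerate projection of $\chi_j$; see [12, Chapters 11–12]. The components are orthogonal, so
$$\frac1n\mathrm{Var}[\chi_1]\le\mathrm{Var}[\hat f_{nh}(x)]\le\sum_{j=1}^J\binom nj^{-1}\mathrm E[\chi_j^2].\tag{4.12}$$
By (4.11), extending the sum in $\chi_j$ to infinity changes it in $L^2$ by at most
$$C\|k\|_\infty\sum_{i>J}(2a)^i\big((Cx)^i/i!\big)^{1/2}\le n^C2^{-J},$$
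which is again negligible. By (4.1), the extended sum equals
$$\frac{(-1)^{j-1}a^j}{\lambda j}\,\psi_j(Z_1+\dots+Z_j),\qquad\text{where }\ \psi_j(z)=\int k(z+y)\,R_j(dy).$$
For $j\le J$ we have $\binom nj^{-1}\le jn^{-1}n^{-(j-1)/2}$. It therefore suffices to prove
$$\int\psi_j^2\,q^{*j}\le C\,\frac{q(x)}h\,n^{(j-1)/4}.\tag{4.13}$$

Let $\alpha<1$. We have $|R_j|\le\exp^*(j\lambda f)$ and $q^{*j}*|R_j|\le\exp^*(2j\lambda f)-\delta$. Cauchy–Schwarz and Lemma 4.1 give
$$\int\psi_j^2q^{*j}\le e^{j\lambda}\int k^2\,(q^{*j}*|R_j|)\le C^j\frac{f_0(x)}h,$$
and (4.13) follows.

Let $\alpha\ge1$. Convolving (4.6) with $q^{*(j-1)}$ yields
$$q^{*j}(z)\le Cq(x)e^{(j-1)\Lambda}e^{-\theta(z-x)}.$$
Put $W(s)=\int w(u)e^{-su}du$ and $s=\theta/2+it$. Parseval's identity reads
$$\int_{\mathbb R}\psi_j(z)^2e^{-\theta(z-x)}dz=\frac1{2\pi}\int_{\mathbb R}|W(hs)|^2|1-V(s)|^2e^{-2j\lambda\operatorname{Re}M(s)}dt.\tag{4.14}$$
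As $\lambda|M(s)|\le\Lambda$, Lemma 4.3 bounds this by $Ce^{2(j-1)\Lambda}/h$. Finally $e^{3\Lambda}\le n^{1/4}$, because $\Lambda=o(x)$ and $x\le2\log n$. This proves (4.13). ∎

**Proof of Proposition 2.3.** We use (4.14) with $j=1$ and $V=0$. Suppose $|ty_{\theta/2}-\pi|\le1/2$. The law tilted by $\theta/2$ concentrates at $y_{\theta/2}$, so $\operatorname{Re}M(s)\le-M(\theta/2)/2$. Also $W(hs)\to1$, since $h|s|\to0$. By (4.4), the integral in (4.14) is at least
$$c\,y_{\theta/2}^{-1}\,e^{\lambda M(\theta/2)}=\exp(x^{\kappa+o(1)}).$$

The function $\psi_1$ vanishes to the right of $x+h$. By Minkowski's inequality and (4.4), the region $z<x-\sqrt x$ contributes at most
$$\frac Ch\Big(\int_{y>\sqrt x}e^{\theta y/2}|R_1|(dy)\Big)^2\le\frac Ch\,e^{2\lambda M(\rho\theta)-(2\rho-1)\theta\sqrt x}\le\frac Ch$$
to the left side of (4.14). As $1/h$ is bounded by a power of $x$, (4.7) gives
$$\mathrm E[\psi_1(Z_1)^2]\ge g(x)\exp(x^{\kappa-o(1)}).$$
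On the other hand $R_1*q=\delta-R_1$ and $|R_1|\le\delta+q$. Hence $|\mathrm E[\psi_1(Z_1)]|\le C\int|k|q\le Cg(x)$. The first inequality in (4.12) completes the proof. ∎

**Proof of Theorem 2.1.** *Upper bound.* The quantity $m_n(\tilde f,x)$ has the same order throughout $\mathcal U(f,x)$. So it is enough to bound the risk at an arbitrary $f\in\mathcal F(2L)$ in terms of its own $m$.

The loss is at most one, so we may assume $m\ge1$. Since $m\le Cnf_0(x)/r$, this implies $x^\alpha\le2\log n'$, where $n'=\lfloor n/2\rfloor$.

Let $S$ count those of the first $n'$ observations that lie in $[x,x+1/r]$. By Lemmas 4.1 and 4.2,
$$\mathrm E[S]\asymp ng(x)/r\ge cm.$$
Chebyshev's inequality shows that $\mathrm E[S]/2\le S\le2\mathrm E[S]$ outside an event of probability at most $C/m$. Define
$$\hat m=\frac{(nf_0(x)/r)^2}{S\vee1},\qquad\hat\eta=(1\vee\hat m)^{-1/(2\beta+1)}\vee\frac1{n'}.$$
Outside the exceptional event, $\hat\eta\asymp m^{-1/(2\beta+1)}$.

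Apply (2.3) with bandwidth $\hat\eta/r$ to the next $n'$ observations. By Propositions 2.1 and 2.2, its conditional relative mean squared error is at most
$$C\Big(\hat\eta^{2\beta}+\frac1{m\hat\eta}\Big).$$
Its risk is therefore at most $Cm^{-2\beta/(2\beta+1)}+C/m$, as required.

*Lower bound.* We use Le Cam's two-point method [11, Chapter 2]. Fix a smooth function $\varphi$ supported on $[-1,1]$, with
$$\varphi(0)=1,\qquad\int\varphi=0,\qquad\int_0^1\varphi\ne0.$$
For a small constant $c_0$, put
$$\eta=(1\vee m)^{-1/(2\beta+1)},\qquad h=\eta/r,\qquad\varepsilon=c_0\eta^\beta f_0(x).$$
Let $v$ be the correction belonging to $x$ and $\eta$. Define $\tilde f=f+\Delta$, where
$$\Delta(y)=\varepsilon\Big[\varphi\Big(\frac{y-x}h\Big)-\int\varphi\Big(\frac{y-x+u}h\Big)v(u)\,du\Big].\tag{4.15}$$
The constants $C$ below do not depend on $c_0$.

We first check that $\tilde f\in\mathcal U(f,x)$. Clearly $\int\Delta=0$. By Cauchy–Schwarz and (4.9), the $j$-th derivative of the integral in (4.15) is bounded by
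$$Ch^{-j}\sqrt h\,\|v\|_2=o(h^{-j}),\qquad 0\le j\le l+1.\tag{4.16}$$
Hence $\Delta(x)\ge\varepsilon/2$ and $\|\Delta^{(j)}\|_\infty\le C\varepsilon h^{-j}$.

The support of $\Delta$ lies in $[x-h,x+h]$ if $\alpha\le1$, and in $[x-3,x+h]$ if $\alpha>1$. If a window $[x',x'+1/r(x')]$ meets this support, then $r(x')\asymp r(x)$ and $f_0(x)\le Cf_0(x')$. Thus $|\Delta|\le Cc_0f_0$, and $\Delta$ adds at most $Cc_0$ to the bounds in Condition F.3. For small $c_0$ we get $\tilde f\in\mathcal F(2L)$. Moreover $\|\tilde f^{*j}-f^{*j}\|_\infty\le j\|\Delta\|_\infty$, so
$$|\tilde g(x)-g(x)|\le C\varepsilon\le g(x)/2.$$

Next we show that the squared Hellinger distance satisfies
$$H^2(g,\tilde g)=\int(\sqrt g-\sqrt{\tilde g})^2\le\frac{C\varepsilon^2h}{g(x)}.\tag{4.17}$$

Let $\alpha<1$. Revealing $N$ and all the summands can only increase the Hellinger distance. Therefore
$$H^2(g,\tilde g)\le\mathrm E[N\mid N>0]\,H^2(f,\tilde f)\le C\int\frac{\Delta^2}f,$$
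and (4.17) follows from Lemma 4.1.

Let $\alpha\ge1$. By (4.9),
$$\|\Delta\|_1\le C\|\Delta\|_2\le C\varepsilon(\sqrt h+h\|v\|_2)\le C\varepsilon\sqrt h.$$
Put $\tilde q=a\tilde g$ and write $\tilde q-q=d_1+d_2$, where
$$d_1=\lambda\Delta*(\delta+q),\qquad d_2=(\delta+q)*\sum_{i\ge2}\frac{(\lambda\Delta)^{*i}}{i!}.$$
Distinguishing whether or not $|d_2|\le|d_1|$, we find
$$(\sqrt{\tilde q}-\sqrt q)^2\le4d_1^2/q+2|d_2|.$$
We have $\|d_2\|_1\le C\|\Delta\|_1^2\le C\varepsilon^2h$, and $g$ is bounded. So only $d_1$, which is supported on $[x-3,\infty)$, needs attention.

For $s=\theta/2+it$ and $\Omega(s)=\int\varphi(-u)e^{-su}du$,
$$\int d_1(z)e^{s(z-x)}dz=\lambda\varepsilon h\,\Omega(hs)\,(1-V(s))\,e^{\lambda M(s)}.$$
Inequality (4.7), Parseval's identity and (4.10) now give
$$\int_{x-3}^{x+\sqrt x}\frac{d_1^2}q\le\frac C{q(x)}\int d_1(z)^2e^{\theta(z-x)}dz\le\frac{C\varepsilon^2h}{q(x)}.$$

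It remains to consider $z=x+u$ with $u\ge\sqrt x$. Write $\theta_z=\theta(z)$. Applying (4.6) at the point $z$ gives $1/q(z)\le Ce^{\theta_zu}/q(x)$. Applying (4.2) with $s=\rho\theta_z$ gives
$$|d_1(z)|\le C\|\Delta\|_1\,\theta_z\exp\big(\lambda M(\rho\theta_z)-\rho\theta_z(u-1)\big).$$
By (4.4) and $z\le2u^2$, we have $M(\rho\theta_z)\le Cu^{2\gamma_1}$. Since $2\rho>1$, $\theta_z\ge1/2$ and $u$ is large, it follows that
$$\frac{d_1(z)^2}{q(z)}\le\frac{C\varepsilon^2h}{q(x)}\exp\big(Cu^{2\gamma_1}-cu\big).$$
This is integrable in $u$ because $2\gamma_1<1$. Thus (4.17) is proved.

From (4.17) and (1.3),
$$nH^2(g,\tilde g)\le Cc_0^2\eta^{2\beta+1}m\le Cc_0^2.$$
For small $c_0$, the two sample distributions are therefore at total variation distance at most $1/2$. The values $f(x)$ and $\tilde f(x)$ differ by at least $\varepsilon/2$, and both are at most $2Lf_0(x)$. So for every value of $T$ the two losses add up to at least $c\eta^{2\beta}$. Integrating against the smaller of the two likelihoods gives $\mathcal R_n(f,x)\ge c\eta^{2\beta}$. ∎

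**Proof of Theorem 2.2.** Suppose $m_n(f,x_n)$ is bounded along a subsequence. There, the parameter $\eta$ in (4.15) is bounded away from zero. By (4.16),
$$\Big|\int_{x_n}^\infty\Delta\Big|=\varepsilon h\,\Big|\int_0^1\varphi+o(1)\Big|\ge c\bar F(x_n).$$
The two sample distributions are within total variation distance $1/2$, which rules out uniform relative consistency.

Conversely, let $m_n(f,x_n)\to\infty$. For each $y\ge x_n$, take the estimator of Theorem 2.1 and truncate it to $[0,2Lf_0(y)]$. Then integrate over $y$. Under $\tilde f\in\mathcal U(f,x_n)$, the expected absolute error is at most
$$C\int_{x_n}^\infty f_0(y)\big(1\vee m_n(\tilde f,y)\big)^{-\beta/(2\beta+1)}dy.$$
Fix $K>0$. On $[x_n,x_n+K/r(x_n)]$, Lemma 4.1 or (4.6) gives $m_n(\tilde f,y)\ge c_Km_n(f,x_n)$. This part of the integral is therefore $o(\bar F(x_n))$. The rest is at most $C(e^{-\alpha K}+o(1))\bar F(x_n)$. Let $n\to\infty$ and then $K\to\infty$. ∎

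**Proof of Corollary 2.1.** We have $m\asymp n\bar F(x)^2r/g(x)$.

If $\alpha\le1$, Lemma 4.1 or (4.5) gives $\log g(x)\sim\log\bar F(x)$. Hence $m=n^{1-\tau+o(1)}$. For $\tau\ge1$, $m$ is bounded by (2.1).

If $\alpha>1$, then (4.3) and (4.5) give
$$\log\frac r{g(x)}\sim\alpha x\Big(\frac{\log x}{\alpha-1}\Big)^{1-1/\alpha}.$$
This tends to infinity and is $o(x^\alpha)$. Hence $m=n^{1-2\tau+o(1)}$, and $m\to\infty$ also when $\tau=1/2$.

In both cases the claim follows from Theorem 2.1. ∎
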